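# NEAR-OPTIMAL CONTROLS WITH POLYLOGARITHMICALLY MANY PIECES IN STATE-CONSTRAINED LINEAR-QUADRATIC PROBLEMS OF BOLZA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control problems in $R^n$ are considered with linear dynamics, convex quadratic (possibly linear) cost, and linear inequality constraints on state and control. The matrices are constant, while the bounds and the linear cost terms are analytic in time. Every feasible process of norm at most $1/\varepsilon$ can be replaced by one whose control consists of $O(\log^{4n+2}(1/\varepsilon))$ polynomial pieces of degree $O(\log(1/\varepsilon))$. The endpoints are kept, and the cost and the constraints are exceeded by at most $\varepsilon$. Nothing is assumed about the order or independence of the constraints, strict convexity, or the junction times. Under strict feasibility, boundedness and a finite terminal cost, controls of this kind close the duality gap to within $\varepsilon$. Examples show that a logarithm is unavoidable, and that the bound fails for curved constraints or a time-dependent quadratic form.

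## 1. Introduction

Rockafellar [15] showed that optimal arcs in convex problems of Bolza with state constraints are characterized by costates of bounded variation, and that these costates are limits of minimizing arcs in a dual control problem. The theory puts no limit on how complicated the arcs may be. Even with linear dynamics and quadratic cost, an optimal control can switch infinitely often [10], and an optimal state can touch a constraint infinitely often [13].

In those two examples the junction times accumulate geometrically, so only about $\log(1/\varepsilon)$ of them matter at accuracy $\varepsilon$. We prove that a fixed power of the logarithm suffices for every problem of the following form:

$$\text{Minimize}\quad F(x,u)=\int_0^1 f(t,x(t),u(t))\,dt+l(x(0),x(1)) \tag{1.1}$$

subject to

$$\dot x(t)=Ax(t)+Bu(t)\quad\text{a.e.}, \tag{1.2}$$

$$Gx(t)+Hu(t)\le g(t)\quad\text{a.e.} \tag{1.3}$$

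Here $x(t)\in R^n$, the endpoint cost $l$ is convex with values in $R\cup\{+\infty\}$, and

$$f(t,z)=\tfrac12 z\cdot Qz+q(t)\cdot z,\qquad z=(x,u). \tag{1.4}$$

The matrices $A,B,G,H,Q$ are constant, and $Q$ is symmetric and positive semidefinite. The functions $g$ and $q$ are analytic on $[0,1]$, meaning on a neighborhood of it. Vector inequalities are read componentwise, and a scalar added to a vector is added to each component.

A *process* is a solution $(x,u)$ of (1.2) with $u\in L^2$. It is *feasible* if (1.3) holds. The integral in (1.1) is denoted by $F_0(x,u)$.

Rows of $H$ may vanish, so pure state constraints of every order are included. So are equality constraints, and constraints that are linearly dependent. The model covers the constrained linear regulator, singular problems such as Fuller's, and, with $Q=0$, continuous linear programs with constant matrices, which go back to Bellman [2].

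The main result, Theorem 2, says that $O(\log^{4n+2}(1/\varepsilon))$ polynomial pieces of degree $O(\log(1/\varepsilon))$ do as well as a given feasible process, up to an error $\varepsilon$ in cost and constraints. If the problem is strictly feasible and has a solution, the best feasible control with $N$ polynomial coefficients therefore misses the minimum by at most $C\exp(-cN^{1/(4n+3)})$. These are existence statements. We give no algorithm for placing the breakpoints, and we do not claim that the exponent is best possible.

The paper is arranged as follows. In § 2 we show that a solution of the optimality conditions cannot nearly return to an earlier state if it has changed regime appreciably in between. "Nearly" refers to the *relative* error in finitely many linear functions, and this allows the changes of regime to be counted in § 3. The approximation theorem is proved in § 4 and applied to the dual problem in § 5. Its limits are shown by examples in § 6.

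Earlier error estimates for state-constrained problems, such as those of Hager and Ianculescu [11] and Dontchev and Hager [6], are algebraic in the number of pieces and use coercivity and regularity of the constraints. Trélat and Mortari [17] place breakpoints at junctions having a finite order of contact. For separated continuous linear programs, Pullan [12] proved the existence of solutions with finitely many analytic pieces; approximation schemes for continuous linear programs are given in [1], [9]. Shen and Pang [16] exclude infinite switching for classes of linear complementarity systems. No such finiteness theorem holds for (1.1)–(1.4).

When switching is infinite, Boarotto and Sigalotti [3] bound the depth of accumulation for generic single-input time-optimal problems. Caponigro, Ghezzi, Piccoli and Trélat [4] obtain algebraic rates for a regularization under controllability assumptions. The closest predecessor of our result is the exponential estimate of Zelikin and Zelikina [18] for chattering of Fuller's type. Rates of the form $\exp(-cN^\theta)$ are also familiar for splines approximating a given isolated singularity [5]. In both of these cases the structure of the singularity is known beforehand, whereas here it is not.

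Two ingredients of the proof are classical. One is the averaging argument by which periodic motion cannot improve on a steady state in a convex problem. The other is the use of elementary vectors [14] and of a basis of greatest weighted determinant, in the form found in the theory of valuated matroids [7].

## 2. Complementary arcs

Write $D=d/dt$. Let $M(\zeta)=M_0+\zeta M_1$, where $M_0$ and $M_1$ are real $m\times m$ matrices. The following condition is in force in § 2 and § 3.

MONOTONICITY ASSUMPTION. *The matrix $M_1$ is symmetric, and $M_0+M_0^*$ is positive semidefinite.*

It implies

$$\operatorname{Re}\,\bar\xi\cdot M(i\omega)\xi\ge0\qquad\text{for real }\omega\text{ and complex }\xi. \tag{2.1}$$

Let $\mathscr F$ be a finite-dimensional normed space of analytic functions from $[0,1]$ to $R^m$, and let $\varphi\in\mathscr F$. A *complementary arc* is a pair $Z=(v,w)$ of bounded measurable functions such that

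$$w=M(D)v+\varphi,\qquad v\ge0,\quad w\ge0,\quad v\cdot w=0. \tag{2.2}$$

The equation is meant in the sense of distributions. It shows that $y=M_1v$ may be taken to be Lipschitz continuous.

We fix $0<\gamma\le1/3$, put $\Lambda=\log(1/\gamma)$, and suppose that

$$Z_j\le1/\gamma\quad(1\le j\le2m),\qquad\|\varphi\|\le1/\gamma. \tag{2.3}$$

For an interval $J$, let

$$\langle J\rangle=\Big(\int_Jv\,dt\Big)\cdot\Big(\int_Jw\,dt\Big).$$

This quantity increases with $J$. It vanishes exactly when, for each $i$, one of $v_i$ and $w_i$ vanishes almost everywhere on $J$. Thus it measures the change of regime within $J$.

If $\varphi$ is constant and $y$ has equal values at the ends of $J$, then (2.1) and Parseval's formula give

$$0=\int_Jv\cdot w\,dt\ge\langle J\rangle/|J|.$$

We need a stable form of this observation. It must hold even when the components of $Z$ have very different sizes, and when these sizes vary with the time scale.

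Let $P=[-M,\ I]$, so that $P(D)Z=\varphi$. A *basis* is a set $S$ of $m$ columns of $P$ for which the polynomial $\Delta_S=\det P_S$ is not identically zero. Let $d_S$ be the degree of $\Delta_S$, and let $d^*=\max_Sd_S$.

For $i\in S$, let $r=r^{S,i}$ be the row of $(\operatorname{adj}P_S)P$ corresponding to column $i$. By Cramer's rule, its entry $r_j$ is the determinant of $P_S$ with column $i$ replaced by column $j$. We call these finitely many rows *elementary*.

Let $J=[t_0,t_1]\subset[0,1]$, and let $\delta_t$ be the unit mass at $t$. On the real line,

$$P(D)(1_JZ)=1_J\varphi-y(t_0)\delta_{t_0}+y(t_1)\delta_{t_1}.$$

Applying a row of $\operatorname{adj}P_S(D)$, we obtain for each elementary row

$$r(D)(1_JZ)=1_J\varphi_r+\sum_{0\le k<d^*}\big[c_{rk}(t_0)\delta^{(k)}_{t_0}-c_{rk}(t_1)\delta_{t_1}^{(k)}\big], \tag{2.4}$$

$$c_{rk}(t)=a_{rk}\cdot y(t)+\psi_{rk}(t). \tag{2.5}$$

The vectors $a_{rk}$ depend only on $M$. The functions $\varphi_r$ and $\psi_{rk}$ are fixed linear combinations of the components of $\varphi$ and their derivatives. There are no terms with $k\ge d^*$, because the left side of (2.4) consists of derivatives of order at most $d^*$ of bounded functions.

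LEMMA 1. *There exist $\eta_0,\ell_0\in(0,1]$, depending only on $M$, with the following property. Let $Z$ be a complementary arc satisfying* (2.3), *and put*

$$\eta=\eta_0/\Lambda,\qquad\tau=\eta\gamma^{4m+2}.$$

*Let $J=[t_0,t_1]$ have length $\ell\in(0,\ell_0]$. Suppose that, for all elementary rows $r$ and all $k$,*

$$|c_{rk}(t_1)-c_{rk}(t_0)|\le\eta|c_{rk}(t_0)|+\tau, \tag{2.6}$$

$$\ell\max_J|\dot\varphi_r|\le2\big(\eta\min_J|\varphi_r|+\tau\big). \tag{2.7}$$

*Then $\langle J\rangle\le\gamma$.*

*Proof.* Translate $J$ to $[0,\ell]$, and replace $Z$ by the $\ell$-periodic extension of its restriction to $J$. Define

$$E=\sup\{\langle I\rangle/|I| : I\subset R\text{ an interval},\ 0<|I|\le\ell\}<\infty.$$

It is enough to derive a contradiction from $E>\gamma$. We shall subtract a small correction from $Z$ so that Parseval's formula applies. The constants $C$ in this proof depend only on $M$, and in particular not on $\eta_0$.

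*Step 1: weights.* For $0<\rho\le\ell$, put

$$\mu_j(\rho)=\gamma^2+\sup_{s\ge\rho}\frac1{2s}\int_{-s}^sZ_j\,dt.$$

Then $\gamma^2\le\mu_j\le2/\gamma$. Since $Z_j\ge0$, the product $\rho\mu_j(\rho)$ is nondecreasing in $\rho$.

If $s,s'\le\ell/2$, the mean of $v_i$ over $[-s,s]$ times the mean of $w_i$ over $[-s',s']$ is at most $E/(2\min(s,s'))$. This follows by applying the definition of $E$ to the larger of the two intervals. A mean over an interval longer than a period is at most twice the mean over a period. Using also $E>\gamma$, we get

$$\min(\rho,\rho')\,\mu_i(\rho)\,\mu_{m+i}(\rho')\le CE\min\{1,\gamma^{-3}\min(\rho,\rho')\},\qquad1\le i\le m. \tag{2.8}$$

*Step 2: a basis for each scale.* Fix $\rho$, and write $\mu_j=\mu_j(\rho)$. Choose a basis $S=S(\rho)$ maximizing

$$\rho^{-d_S}\prod_{j\in S}\mu_j.$$

Let $i\in S$ and $r=r^{S,i}$. Exchanging column $i$ for column $j$ shows that

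$$\rho^{-\deg r_j}\mu_j\le\rho^{-d_S}\mu_i\qquad\text{whenever }r_j\not\equiv0. \tag{2.9}$$

Comparison with a basis of degree $d^*$ gives $\rho^{d^*-d_S}\ge(\gamma^3/2)^m\ge\gamma^{4m}$. Hence

$$\tau\le\eta\rho^{k+1-d_S}\mu_i\qquad(-1\le k<d^*). \tag{2.10}$$

Let $\theta$ be a fixed smooth function vanishing on $[3/4,\infty)$. Since $\int_0^\rho|Z_j|\,dt\le2\rho\mu_j$, inequality (2.9) gives

$$\Big|\int_0^\rho Z\cdot r(-D)[\theta(t/\rho)]\,dt\Big|\le C\rho^{1-d_S}\mu_i. \tag{2.11}$$

The integral here is the value of the distribution (2.4) at $\theta(t/\rho)$.

First take $\theta\ge0$, not identically zero, with support in $(0,3/4)$. This yields $\min_J|\varphi_r|\le C\rho^{-d_S}\mu_i$. By (2.7) and (2.10), a bound of the same form holds for $\max_J|\varphi_r|$.

Next fix a smooth function $\kappa$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[3/4,\infty)$, and take $\theta(t)=t^k\kappa(t)$. This yields $|c_{rk}(0)|\le C\rho^{k+1-d_S}\mu_i$. From (2.6), (2.7) and (2.10) we conclude that

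$$|c_{rk}(0)-c_{rk}(\ell)|\le C\eta\rho^{k+1-d_S}\mu_i,\qquad\ell\max_J|\dot\varphi_r|\le C\eta\rho^{-d_S}\mu_i. \tag{2.12}$$

*Step 3: a decomposition of the unit mass.* Let $\chi$ be the monic polynomial proportional to $\zeta\prod_S\Delta_S(\zeta)$, and let $d$ be its degree. Put $\rho_\alpha=2^{-\alpha}\ell$ for $\alpha=0,1,\dots$. We claim that on the circle $R/\ell\mathbb Z$ there are smooth functions $\theta_\alpha$, supported in $[0,\rho_\alpha]$, with

$$\sum_{\alpha\ge0}\chi(D)\theta_\alpha=\delta_0-1/\ell,\qquad|\theta_\alpha^{(k)}|\le C_k\rho_\alpha^{d-1-k}. \tag{2.13}$$

Let $\Theta$ be the fundamental solution of $\chi(D)$ that vanishes for $t<0$. It satisfies $|\Theta^{(k)}(t)|\le C_kt^{d-1-k}$ on $(0,1]$. For $\alpha\ge1$ set

$$\theta_\alpha(t)=[\kappa(t/\rho_\alpha)-\kappa(t/\rho_{\alpha+1})]\,\Theta(t).$$

These functions obey the stated bounds, and their sum in $L^1$ is $\kappa(t/\rho_1)\Theta(t)$. Applying $\chi(D)$ to the sum gives $\delta_0-\psi$, where $\psi$ is smooth, is supported in $[\ell/4,\ell/2]$, and satisfies $|\psi^{(k)}|\le C_k\ell^{-1-k}$. Its integral is $1$, because $\chi(0)=0$.

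Choose $\ell_0$ so small that $|\chi(i\omega)|\ge|\omega|^d/2$ for $|\omega|\ge2\pi/\ell_0$. Solving $\chi(D)\theta_0=\psi-1/\ell$ by Fourier series, with mean zero, gives the remaining function and its bounds.

*Step 4: the correction.* Fix $\alpha$, and let $\rho=\rho_\alpha$ and $S=S(\rho)$. The function

$$K_\alpha=\Big(\frac{\chi}{\zeta\Delta_S}\Big)(D)\,\theta_\alpha$$

is supported in $[0,\rho]$ and satisfies $|K_\alpha^{(k)}|\le C_k\rho^{d_S-k}$. Using convolution on the circle, define $Z^\alpha$ by

$$Z_i^\alpha=K_\alpha*D\,r^{S,i}(D)Z\quad(i\in S),\qquad Z_i^\alpha=0\quad(i\notin S).$$

Since $P_S\operatorname{adj}P_S=\Delta_SI$, we have

$$P(D)Z^\alpha=\chi(D)\theta_\alpha*P(D)Z. \tag{2.14}$$

By (2.4), on the circle,

$$D\,r(D)Z=\dot\varphi_r+[\varphi_r(0)-\varphi_r(\ell)]\delta_0+\sum_k[c_{rk}(0)-c_{rk}(\ell)]\delta_0^{(k+1)},$$

where $\dot\varphi_r$ is the ordinary derivative on $(0,\ell)$. Therefore (2.12) implies, for every $j$,

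$$|Z_j^\alpha|\le C\eta\,\mu_j(\rho_\alpha)\big[1_{[0,\rho_\alpha]}+2^{-\alpha}\big]. \tag{2.15}$$

In particular, the series $Z^\circ=(v^\circ,w^\circ)=\sum_\alpha Z^\alpha$ converges in $L^2$. By (2.13) and (2.14),

$$P(D)(Z-Z^\circ)\text{ is constant.} \tag{2.16}$$

Step 1 gives $2^{-\alpha}\mu_j(\rho_\alpha)\le\mu_j(\ell)\min\{1,2^{1-\alpha}\gamma^{-3}\}$, and the sum of these numbers is at most $C\Lambda\mu_j(\ell)$. Setting $n_0=\Lambda$ and $n_\alpha=1$ for $\alpha\ge1$, we obtain

$$|Z_j^\circ|\le C\eta\sum_\alpha n_\alpha\,\mu_j(\rho_\alpha)\,1_{[0,\rho_\alpha]}. \tag{2.17}$$

*Step 5: Parseval's formula.* Let $I$ be an interval of length $s\le\ell$. Let $T$ be the symmetric operator that replaces a periodic function at $t$ by its mean over $[t-s,t+s]$. Put

$$\mathscr B(a,b)=\int_0^\ell a\cdot(b-Tb)\,dt.$$

The Fourier multipliers of $T$ are real and at most $1$, and the multiplier at frequency zero is $1$. Thus (2.1) and (2.16) give $\mathscr B(v-v^\circ,w-w^\circ)\ge0$. Nonnegativity and complementarity give $-\mathscr B(v,w)\ge\langle I\rangle/(2s)$. Hence

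$$\langle I\rangle/(2s)\le|\mathscr B(v^\circ,w)|+|\mathscr B(v,w^\circ)|+|\mathscr B(v^\circ,w^\circ)|. \tag{2.18}$$

To estimate the right side, note that

$$\int_0^\rho TZ_j\,dt\le\min\{1,\rho/2s\}\int_{-\rho-s}^{\rho+s}Z_j\,dt\le3\rho\mu_j(\rho).$$

Also, the integral of $1_{[0,\rho]}\,T1_{[0,\rho']}$ over the circle is at most $\min(\rho,\rho')$. Put $e_\alpha=\min\{1,2^{-\alpha}\gamma^{-3}\}$. By (2.8) and (2.17), the right side of (2.18) is at most

$$CE\Big[\eta\sum_\alpha n_\alpha e_\alpha+\eta^2\sum_{\alpha,\beta}n_\alpha n_\beta\,e_{\max(\alpha,\beta)}\Big]\le CE(\eta\Lambda+\eta^2\Lambda^2).$$

Taking the supremum over $I$ yields $E\le C(\eta_0+\eta_0^2)E$. This is impossible when $\eta_0$ is small enough. ∎

## 3. The number of changes of regime

We first record a standard property of analytic functions.

LEMMA 2. *Let $\mathscr G$ be a finite-dimensional normed space of real analytic functions on $[0,1]$. The number of zeros of a nonzero $\psi\in\mathscr G$ is bounded independently of $\psi$. Moreover, there are $c>0$ and $s\ge1$ such that $\max_I|\psi|\ge c|I|^s\|\psi\|$ for every $\psi\in\mathscr G$ and every closed interval $I\subset[0,1]$.*

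*Proof.* By analyticity and compactness of the unit sphere, there are $s\ge1$ and $c'>0$ such that $\max_{k\le s}|\psi^{(k)}(t)|\ge c'\|\psi\|$ for all $\psi$ and $t$. On any interval of a sufficiently small fixed length, one of these derivatives has no zero. Rolle's theorem gives the first assertion.

On $I$, the Taylor polynomial of degree $s$ at an endpoint has maximum modulus at least $c''|I|^s\|\psi\|$, while the remainder is $O(|I|^{s+1}\|\psi\|)$. This gives the second assertion for short intervals, and hence for all. ∎

THEOREM 1. *Let the monotonicity assumption hold, and let $\nu$ be the rank of $M_1$. There is a constant $C$, depending only on $M$ and $\mathscr F$, with the following property. For every complementary arc satisfying* (2.3), *the interval $[0,1]$ can be divided into at most*

$$C\log^{2\nu+2}(1/\gamma)$$

*intervals $J$, each with $\langle J\rangle\le\gamma$.*

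*Proof.* The functions $c_{rk}$, $\varphi_r$ and $\dot\varphi_r$ are bounded by $C/\gamma$. Take as *levels* the numbers $0$ and $\pm\tau(1+\eta)^j$, $j=0,1,\dots$, continuing until this bound is exceeded. The number of levels is $N=O(\Lambda^2)$. Any two numbers $a,b$ in the same closed gap between consecutive levels satisfy

$$|a-b|\le\eta|a|+\tau. \tag{3.1}$$

The constants and the functions $\varphi_r,\dot\varphi_r,\psi_{rk}$ lie in one finite-dimensional space $\mathscr G$ determined by $M$ and $\mathscr F$. By Lemma 2, we can divide $[0,1]$ into $O(N)$ intervals, called *blocks*, of length at most $\ell_0$, on each of which every $\varphi_r$ and every $\dot\varphi_r$ stays in one closed gap.

Condition (2.7) holds on every subinterval of a block. Indeed, either $|\dot\varphi_r|\le\tau$ there, or $\dot\varphi_r$ has constant sign and varies by a factor of at most $2$. In the second case $\ell\max|\dot\varphi_r|$ is at most twice the oscillation of $\varphi_r$, and (3.1) applies.

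Now regard each $c_{rk}$, through (2.5), as a function of $(t,y)$, with $y$ in the range of $M_1$. The *type* of $(t,y)$ consists of a specified block containing $t$ and, for each $c_{rk}$, the level or the open gap containing its value. The two unbounded gaps are allowed. We claim that there are $O(N^{\nu+1})$ types.

After factoring out the common kernel of the linear forms $a_{rk}$, we may assume that they span a space of dimension $\nu'\le\nu$ and separate the points $y$. For fixed $t$, the closure of the set of points $y$ of a given type is a polyhedron containing no line. If it is nonempty, it has a vertex $y^*$. At that vertex, $\nu'$ of the functions $c_{rk}$, with independent linear parts, take level values. The type of $(t,y^*)$ determines the given type up to three choices for each $c_{rk}$, hence up to $O(1)$ choices in all.

There are $O(N^{\nu'})$ ways to select these functions and their levels. Each selection defines a curve $y^*(t)$. Along this curve every $c_{rk}$ belongs to $\mathscr G$, so it is constant or meets each level $O(1)$ times. Only $O(N)$ types occur along the curve, changes of block included. This proves the claim.

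For each type taken by $(t,y(t))$, let $J$ be the smallest closed interval containing all the times of that type. It lies in a block. By continuity and (3.1), its endpoints satisfy (2.6). Lemma 1 gives $\langle J\rangle\le\gamma$; this is trivial if $J$ is a point.

These $O(\Lambda^{2\nu+2})$ intervals cover $[0,1]$. Their endpoints define a subdivision each of whose pieces lies in one of them. ∎

## 4. Approximation of feasible processes

We return to (1.1)–(1.4). Call a control *$(C,\varepsilon)$-simple* if $[0,1]$ can be divided into at most $C\log^{4n+2}(1/\varepsilon)$ intervals, on each of which the control is a polynomial of degree at most $C\log(1/\varepsilon)$. Continuity at the breakpoints is not required.

THEOREM 2. *There is a constant $C$, depending only on $A,B,G,H,Q,g,q$, with the following property. Let $0<\varepsilon\le1/2$, and let $(x^0,u^0)$ be a feasible process with*

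$$|x^0(0)|+\|u^0\|_{L^2}\le1/\varepsilon.$$

*Then there is a process $(\hat x,\hat u)$ with a $(C,\varepsilon)$-simple control such that*

$$\hat x(0)=x^0(0),\qquad\hat x(1)=x^0(1),$$

$$G\hat x+H\hat u\le g+\varepsilon,\qquad F_0(\hat x,\hat u)\le F_0(x^0,u^0)+\varepsilon.$$

*Proof.* It suffices to treat small $\varepsilon$ and to obtain errors $O(\varepsilon)$. All implied constants depend only on the data. Put

$$U=\varepsilon^{-6},\qquad h=\varepsilon^{14},\qquad K=U^2/h^2.$$

We shall twice correct an endpoint, in the following way. The states reachable at time $1$ from $x(0)=0$ form a subspace. Since polynomials are dense in $L^2$, a fixed finite-dimensional space of polynomial controls reaches all of it. So if two processes have the same initial state, a discrepancy of size $a$ at time $1$ can be removed by adding to one control a polynomial of bounded degree and size $O(a)$.

*Step 1: bounded controls.* Divide $[0,1]$ into equal cells of length between $\varepsilon^8/2$ and $\varepsilon^8$, and replace $u^0$ by its mean on each cell. The new control is $O(\varepsilon^{-5})$. Its state, started at $x^0(0)$, differs by $O(\varepsilon^3)$ both from $x^0$ and from the cell means of $x^0$. Correct the terminal state.

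By averaging (1.3), and by Jensen's inequality for the quadratic part of $f$, the resulting process $(x^1,u^1)$ satisfies

$$|u^1|\le U/2,\qquad Gx^1+Hu^1\le g+O(\varepsilon^3),\qquad F_0(x^1,u^1)\le F_0(x^0,u^0)+O(\varepsilon^2). \tag{4.1}$$

It has the same endpoints as $x^0$.

*Step 2: a complementary arc.* Consider the following expressions in unknowns $(x,u,s,p,\lambda,\beta)$. The function $\pi=(\pi_x,\pi_u,\pi_s,\pi_p,\pi_\lambda,\pi_\beta)$ is a perturbation to be chosen.

$$\begin{aligned}
w_x&=f_x+\dot p+A^*p+G^*\lambda+\pi_x, & w_p&=\dot x-Ax-Bu+\pi_p,\\
w_u&=f_u+B^*p+H^*\lambda+\beta+\pi_u, & w_\lambda&=g+\varepsilon-Gx-Hu+s+\pi_\lambda,\\
w_s&=K-\lambda+\pi_s, & w_\beta&=U-u+\pi_\beta.
\end{aligned} \tag{4.2}$$

Set $v=(x+K',\,u+U,\,s,\,p+K',\,\lambda,\,\beta)$, where $K'$ is a constant. Then (4.2) has the form $w=M(D)v+\varphi$, with $M$ independent of $\varepsilon$. The symmetric part of $M_0$ is $Q$ bordered by zeros, and $M_1$ is symmetric of rank $2n$. Thus the monotonicity assumption holds. Furthermore,

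$$\varphi=\varphi^0+\text{constant}+\pi, \tag{4.3}$$

where $\varphi^0$ is a fixed function made up of $q$, $g$ and zeros.

For each index set $\sigma$ with $\det M_{\sigma\sigma}\equiv0$, choose a nonzero polynomial row $d_\sigma$ with $d_\sigma M_{\sigma\sigma}=0$. There are finitely many such sets. We can therefore fix a number $\alpha>0$ and a vector $b$ such that $d_\sigma(\alpha)b_\sigma\ne0$ for all of them. Take

$$\pi(t)=he^{\alpha t}b.$$

Then $\varphi$ lies in a finite-dimensional space $\mathscr F$ independent of $\varepsilon$. The function $\psi_\sigma=D\,d_\sigma(D)\varphi_\sigma$ is a fixed function plus $h$ times a fixed nonzero function. Consequently, for small $\varepsilon$,

$$\|\psi_\sigma\|\ge ch. \tag{4.4}$$

To solve (4.2), let $x$ be determined from $u$ by $w_p=0$ and $x(0)=x^0(0)$. Let $\xi$ be the terminal state produced in this way by $u^1$; thus $\xi=x^0(1)+O(h)$. Consider

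$$\int_0^1\big[f+\pi_x\cdot x+\pi_u\cdot u+\lambda\cdot(Gx+Hu-g-\varepsilon-\pi_\lambda)\big]dt+a\cdot(x(1)-\xi) \tag{4.5}$$

on the sets

$$-U\le u\le U+\pi_\beta,\qquad0\le\lambda\le K+\pi_s,\qquad|a|\le K.$$

This functional is continuous, convex in $u$ and affine in $(\lambda,a)$. The sets are bounded, closed and convex in Hilbert spaces. Hence there is a saddle point [8, Chap. VI], which we denote by $(u,\lambda,a)$.

Define $p$ by $w_x=0$ and $p(1)=a$. The gradient of (4.5) in $u$ is then $f_u+B^*p+H^*\lambda+\pi_u$. Let $\beta$ be its negative part, and let $s$ be the positive part of $Gx+Hu-g-\varepsilon-\pi_\lambda$. The pointwise conditions for a saddle point say that the pairs

$$(u+U,w_u),\qquad(s,w_s),\qquad(\lambda,w_\lambda),\qquad(\beta,w_\beta)$$

are nonnegative and orthogonal. Choose $K'=O(K)$ so that $x+K'\ge0$ and $p+K'\ge0$. Since $w_x=w_p=0$, the pair $(v,w)$ is a complementary arc. Both it and $\varphi$ are $O(K)$.

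We also have $|x|+|\dot x|+|u|=O(U)$. Compare the saddle value with the supremum of (4.5) at $u^1$. By (4.1), this supremum is attained at $\lambda=0$, $a=0$. Since $K+\pi_s\ge K/2$ and $F_0=O(U^2)$ on the set of controls considered, we find

$$F_0(x,u)\le F_0(x^0,u^0)+O(\varepsilon^2),\qquad\|s\|_{L^1}+|x(1)-\xi|=O(U^2/K)=O(h^2). \tag{4.6}$$

*Step 3: the control within one regime.* Let $\gamma=h^L$, where $L\ge4$ is a constant to be fixed in terms of the data. For small $\varepsilon$, (2.3) holds. Theorem 1 divides $[0,1]$ into

$$N=O(\log^{4n+2}(1/\varepsilon))$$

intervals with $\langle J\rangle\le\gamma$. Consider one of them, $J=[t_0,t_1]$, of length at least $3h$. Let $\sigma$ be the set of indices with $\int_Jw_i\le\gamma^{1/2}$. Then $\int_Jv_i\le\gamma^{1/2}$ for $i\notin\sigma$. The rows of (4.2) indexed by $\sigma$ read

$$M_{\sigma\sigma}(D)v_\sigma+\varphi_\sigma=w_\sigma-M_{\sigma\sigma^c}(D)v_{\sigma^c}. \tag{4.7}$$

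The right side is a fixed differential operator applied to functions whose norms in $L^1(J)$ are at most $\gamma^{1/2}$.

Suppose that $\det M_{\sigma\sigma}\equiv0$. Applying $D\,d_\sigma(D)$ to (4.7) shows that $\psi_\sigma$ has the same form. But (4.4), Lemma 2 and the bound $|\dot\psi_\sigma|\le C\|\psi_\sigma\|$ give a subinterval of $J$ of length $ch^k$ on which $|\psi_\sigma|\ge ch^{k+1}$, with $k$ fixed. Testing against a nonnegative bump function scaled to this subinterval gives $h^{k'}\le C\gamma^{1/2}$, with $k'$ independent of $L$. This is false for large $L$ and small $\varepsilon$.

Thus $\Delta=\det M_{\sigma\sigma}$ is a nonzero polynomial. Let the superscript $h$ denote convolution with a smooth probability density scaled to have support in $(-h,h)$. Put $J'=[t_0+h,t_1-h]$.

Apply $\operatorname{adj}M_{\sigma\sigma}(D)$ to (4.7) and convolve. On $J'$ the right side becomes $O(h^{-k''}\gamma^{1/2})$ for a fixed $k''$, and this is $O(h)$ when $L$ is large. By (4.3), convolution changes $\varphi$ and each of its derivatives by $O(h)$. Therefore, on $J'$,

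$$\Delta(D)v_\sigma^h=-\operatorname{adj}M_{\sigma\sigma}(D)\varphi_\sigma+O(h),\qquad v_{\sigma^c}^h=O(h).$$

Solve the first equation without its error term, keeping the Cauchy data of $v_\sigma^h$ at $t_0+h$. (No data are needed if $\Delta$ is constant.) The solution is within $O(h)$ of $v_\sigma^h$ on $J'$.

Hence $u^h$ is within $O(h)$ on $J'$ of a function in a fixed finite-dimensional space of functions analytic on $[0,1]$. That function is $O(U)$ on $J'$, so by Lemma 2 its norm is at most a fixed power of $1/h$. Functions of unit norm in such a space are approximated by polynomials at a uniform geometric rate. We thus obtain a polynomial $\hat u$ of degree $O(\log(1/\varepsilon))$ with

$$|\hat u-u^h|=O(h)\quad\text{on }J'. \tag{4.8}$$

*Step 4: assembly.* The part of $[0,1]$ outside the intervals $J'$ consists of at most $2N$ intervals of length at most $3h$. On each of them, let $\hat u$ be the mean of $u$ over an interval of length $3h$ that contains it and lies in $[0,1]$. Let $\hat x$ solve (1.2) with this control and $\hat x(0)=x^0(0)$.

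The integral of $u^h-u$ over any subinterval of $J'$ is $O(hU)$. Hence $\int_0^t(\hat u-u)=O(NhU)$, and

$$\max|\hat x-x|=O(NhU). \tag{4.9}$$

At every $t$, the value $\hat u(t)$ is within $O(h)$ of an average of $u$ whose density is $O(1/h)$ and is supported within $3h$ of $t$. Take the same average of the inequality $w_\lambda\ge0$. By (4.6) and (4.9),

$$G\hat x+H\hat u\le g+\varepsilon+O(NhU).$$

Jensen's inequality bounds the integral over $J'$ of the quadratic part of $f$ at $(x^h,u^h)$ by the corresponding integral over $J$ at $(x,u)$. The linear part of $f$, the short intervals, and the errors (4.8) and (4.9) contribute $O(NhU^2)$ in all. Thus

$$F_0(\hat x,\hat u)\le F_0(x,u)+O(NhU^2).$$

Finally, $\hat x(1)-x^0(1)=O(NhU)$. Correcting this endpoint changes the constraints by $O(NhU)$ and the cost by $O(NhU^2)$. Since $NhU^2=N\varepsilon^2=O(\varepsilon)$, the theorem follows from (4.6). ∎

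The tolerance in the constraints can be removed under a condition of Slater's type, like the one used in [15, § 6].

STRICT FEASIBILITY ASSUMPTION. *There are a process $(\bar x,\bar u)$ with $F(\bar x,\bar u)<\infty$ and a number $\varrho>0$ such that $G\bar x+H\bar u\le g-\varrho$ almost everywhere.*

COROLLARY. *Let strict feasibility hold, and suppose that* (1.1)–(1.4) *has an optimal process $(x^*,u^*)$. There is a constant $C$ such that, for every $\varepsilon\in(0,1/2]$, some feasible process with a $(C,\varepsilon)$-simple control satisfies*

$$F(\hat x,\hat u)\le F(x^*,u^*)+\varepsilon.$$

*If $z\cdot Qz\ge c|u|^2$ for some $c>0$ and all $z=(x,u)$, then also $\|\hat u-u^*\|_{L^2}^2\le C\varepsilon$.*

*Proof.* For small $\varepsilon$, apply Theorem 2 to $(x^*,u^*)$ and to $(\bar x,\bar u)$. Combine the results with weights $1-\varepsilon/\varrho$ and $\varepsilon/\varrho$. The combination is feasible, and by convexity its excess cost is $O(\varepsilon)$. Rescaling $\varepsilon$ gives the first assertion. The second follows because the midpoint of $(\hat x,\hat u)$ and $(x^*,u^*)$ is feasible and cannot cost less than the minimum. ∎

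A simple control has $O(\log^{4n+3}(1/\varepsilon))$ coefficients. This gives the rate stated in § 1.

## 5. The dual control problem

Put $\Gamma=[G,\ H]$ and $W(t)=\{z:\Gamma z\le g(t)\}$.

BOUNDEDNESS AND ENDPOINT ASSUMPTION. *The sets $W(t)$ are nonempty and bounded. Moreover, $l(c_0,c_1)=l_0(c_0)+l_1(c_1)$, where $l_0$ is proper, lower semicontinuous and convex, and $l_1$ is finite and convex.*

The sets $W(t)$ are then uniformly bounded. Following [15, § 4], define

$$k(t,p,w)=\max\{w\cdot x+p\cdot Bu-f(t,x,u):(x,u)\in W(t)\}.$$

The dual problem is to minimize

$$\Psi(p)=\int_0^1k(t,p,w)\,dt+l_0^*(p(0))+l_1^*(-p(1)),\qquad\dot p=-A^*p+w, \tag{5.1}$$

over absolutely continuous arcs $p$, where $l_i^*$ is the conjugate of $l_i$. Integration by parts shows that $F(x,u)+\Psi(p)\ge0$ for every feasible process.

With state constraints, the dual infimum may be attained only in the extension to arcs of bounded variation. Theorem 6 of [15] represents such solutions as limits of absolutely continuous arcs, without a rate. For the present class we obtain a rate for the values.

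THEOREM 3. *Let the strict feasibility assumption and the boundedness and endpoint assumption hold. There is a constant $C$ such that, for every $\varepsilon\in(0,1/2]$, there are a feasible process $(\hat x,\hat u)$ and an absolutely continuous arc $\hat p$ with*

$$0\le F(\hat x,\hat u)+\Psi(\hat p)\le\varepsilon,$$

*whose controls $\hat u$ and $\hat w=D\hat p+A^*\hat p$ are both $(C,\varepsilon)$-simple.*

*Proof.* By weak compactness, the minimum $V_0$ of $F$ is finite and attained. In view of the corollary, it remains to construct $\hat p$ with $\Psi(\hat p)\le-V_0+O(\varepsilon)$ for small $\varepsilon$.

We use the perturbation of [15, § 7]. For $(a,y)\in R^n\times L^2$, let $V(a,y)$ be the infimum of

$$\int_0^1f(t,x+y,u)\,dt+l(x(0)+a,x(1))$$

subject to $\dot x=A(x+y)+Bu$ and $(x+y,u)\in W(t)$. The function $V$ is convex, and $V(0,0)=V_0$. Integrate by parts, and take $x(0)+a$, $x(1)$ and $(x+y,u)$ as independent variables. For $\dot p\in L^2$ this gives

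$$\Psi(p)=\sup_{a,y}\Big\{a\cdot p(0)+\int_0^1y\cdot\dot p\,dt-V(a,y)\Big\}. \tag{5.2}$$

Suppose that $\|(a,y)\|\le\varepsilon^2$, and take a competitor $(x,u)$ in the definition of $V(a,y)$. Average $u$ over cells of length comparable to $\varepsilon$, and solve (1.2) from $x(0)+a$. The cell means of $y$ are $O(\varepsilon^{3/2})$. The new state is therefore within $O(\varepsilon)$ both of $x$ and of the cell means of $x+y$.

This process violates (1.3) by $O(\varepsilon)$ and raises the cost by $O(\varepsilon)$. Combining it with $(\bar x,\bar u)$, given weight $O(\varepsilon)$, restores feasibility. Hence

$$V(a,y)\ge V_0-C\varepsilon\qquad\text{for }\|(a,y)\|\le\varepsilon^2.$$

Separate the epigraph of $V$ from the open convex set of points lying over this ball and below height $V_0-C\varepsilon$. The separating hyperplane is not vertical, since $V(0,0)$ is finite. By (5.2) it yields an arc $p$ with

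$$\Psi(p)+\varepsilon^2\|(p(0),\dot p)\|\le-V_0+C\varepsilon.$$

As $\Psi(p)\ge-V_0$, the norm of $(p(0),\dot p)$ in $R^n\times L^2$ is $O(1/\varepsilon)$.

Put $w=\dot p+A^*p$. Select measurably a maximizer $z(t)$ in the definition of $k(t,p,w)$, together with a multiplier $\lambda(t)$. Then

$$\lambda\ge0,\qquad Qz+q+\Gamma^*\lambda=(w,B^*p), \tag{5.3}$$

$$k(t,p,w)=\tfrac12z\cdot Qz+g\cdot\lambda. \tag{5.4}$$

With $\bar z=(\bar x,\bar u)$, strict feasibility gives

$$\varrho\sum_i\lambda_i\le\lambda\cdot\Gamma(z-\bar z)\le C(1+|p|+|w|).$$

Thus $p$, with the control $(w,z,\lambda)$, is a feasible process of norm $O(1/\varepsilon)$ for a problem of the form (1.2)–(1.4). The dynamics are those of (5.1), the constraints are (5.3), and the running cost is the right side of (5.4).

Theorem 2 replaces this process by one with a simple control $(\hat w,\hat z,\hat\lambda)$ and the same endpoints. The errors in (5.3) and in the integral cost are at most $\varepsilon$. Because the sets $W(t)$ are uniformly bounded, the approximate form of (5.3) implies

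$$k(t,\hat p,\hat w)\le\tfrac12\hat z\cdot Q\hat z+g\cdot\hat\lambda+O(\varepsilon).$$

Therefore $\Psi(\hat p)\le\Psi(p)+O(\varepsilon)\le-V_0+O(\varepsilon)$. ∎

## 6. Limits of the results

*Example 1: a logarithm is needed.* In Fuller's problem [10] one minimizes $\int_0^1x^2\,dt$ subject to $\ddot x=u$ and $|u|\le1$, from a fixed small nonzero initial state. The optimal control switches between $\pm1$ at times $t_j$ that converge geometrically. Choose disjoint intervals $I_j$ centered at the $t_j$, of length comparable to $\theta^j$, where $0<\theta<1$.

A feasible process with excess cost $\varepsilon$ satisfies $\|x-x^*\|_{L^2}=O(\varepsilon^{1/2})$. Suppose that its control is a single polynomial of degree $O(\log(1/\varepsilon))$ on $I_j$. By Markov's inequality, this polynomial varies by at most $1/2$ on a concentric interval of length $s=c\theta^j/\log^2(1/\varepsilon)$.

Test $u-u^*$ against an odd bump function on that interval, and integrate twice by parts. This gives $\|x-x^*\|_{L^2}\ge cs^{5/2}$, which is impossible for $j\le c'\log(1/\varepsilon)$ when $\varepsilon$ is small. The number of pieces in the corollary must therefore grow at least like $\log(1/\varepsilon)$.

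*Example 2: the matrix $Q$ cannot be allowed to depend analytically on time.* Identify $R^2$ with the complex plane. Minimize

$$\int_0^1|t^2u-(2t+i)x|^2\,dt \tag{6.1}$$

subject to $\dot x=u$ and $x(1)=e^{-i}$, with each real component of $x$ and $u$ in $[-3,3]$. The problem is strictly feasible, and the minimum $0$ is attained by $x^*(t)=t^2e^{-i/t}$.

For any process,

$$D(x/x^*)=\frac{t^2u-(2t+i)x}{t^2x^*}.$$

If the cost is at most $\varepsilon$, it follows that $|x(t)/x^*(t)-1|\le\varepsilon^{1/2}t^{-4}$. For $t\ge\varepsilon^{1/10}$ this is at most $\varepsilon^{1/10}$. Thus $\operatorname{Re}x$, and with it $\operatorname{Re}u$, changes sign at least $c\varepsilon^{-1/10}$ times. A piecewise polynomial control then needs at least $c'\varepsilon^{-1/10}$ coefficients.

*Example 3: the constraints cannot be allowed to be curved.* The integrand (6.1) contains four products $\alpha(t)\omega$, in which either $\alpha=t^2$ and $\omega$ is a component of $u$, or $\alpha=t$ and $\omega$ is a component of $x$. For each product, introduce two more controls $y$ and $s$, subject to the convex constraints

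$$y^2\le(\omega+4)s,\qquad0\le s\le8.$$

Replace the product $\alpha\omega$ in (6.1) by $y-4\alpha$, and add to the integrand the term

$$s-2\alpha y+\alpha^2(\omega+4).$$

On the constraint set, this term is at least $(y-4\alpha-\alpha\omega)^2/7$.

Up to a function of $t$ alone, the new integrand has the form (1.4), with $Q$ constant and $q$ polynomial. The constraint set is compact, convex and independent of time. The process $x=e^{-i}$, $u=0$, $y=0$, $s=1$ lies in its interior.

The new integrand is at least a positive constant times the old one. It vanishes along $x^*$ when $y=\alpha(\omega+4)$ and $s=\alpha^2(\omega+4)$. The lower bound $c\varepsilon^{-1/10}$ of Example 2 therefore holds again. The polylogarithmic bound for polyhedral constraints thus fails already for second-order cone constraints.
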